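# Exponential Penalties Can Collapse the Computed Pareto Front of a Convex Multiobjective Problem without a Slater Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tougma and Some proposed a multiobjective augmented Lagrangian method with an exponential penalty. They assert, without a constraint qualification, that its cluster points are Pareto stationary. We show that this cannot be improved to convergence of the iterates or to approximation of the front. For any prescribed bound on the tolerances that tends to zero, we construct two problems in four variables. Each has two strongly convex quadratic objectives and one convex $C^\infty$ constraint without a Slater point. On the first, every initial list collapses to the same endpoint of the front. On the second, every surviving point of the list accumulates at the whole Pareto set. This happens for every penalty kernel whose growth exponent tends to infinity. Conversely, suppose that the growth exponent is bounded or that a Slater point exists. For convex problems with coercive objectives, nondecreasing multipliers and summable tolerances, the objective vectors then converge. A feasible initial front is also approximately preserved, provided the initial penalty is large and the sum of the tolerances is small.

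## 1. Introduction

A problem with conflicting objectives usually has a continuum of Pareto optimal solutions. A numerical method should therefore return points that are nearly optimal and that together represent the front.

Among the methods with a convergence theory are steepest descent [1] and the projected gradient method [2], which decrease all objectives at once. Inequality constraints can be treated by penalization. Fukuda et al. [3] studied an external penalty method in which an auxiliary scalarizing function selects the iterates. Cocchi and Lapucci [4] combined common descent with a quadratic augmented Lagrangian, and Cocchi et al. [5] extended this scheme to lists of points. Motivated by Echebest et al. [7], Tougma and Some [6] used an exponential penalty in a list method in which each point has one successor. The convergence statements of [4–6] concern stationarity of cluster points.

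Such statements do not say where on the front the points go. Each increase of the penalty raises all the penalized objectives, and the descent that follows may return to a different part of the front. In this paper, we determine when these displacements can add up to infinity in the method of [6]. The answer depends on the growth exponent $E(u)=u\varphi'(u)/\varphi(u)$ of the penalty kernel $\varphi$.

Our main result, Proposition 10, gives the collapsing and the wandering example whenever $E(u)\to\infty$, as in [6]. The constraint has no Slater point. It depends on the kernel and on a bound for the tolerances, but not on the initial list or any other parameter. Proposition 12 shows that both rapid growth and the absence of a Slater point are needed, for coercive objectives, nondecreasing multipliers and summable tolerances. To our knowledge, these results are new.

The closest earlier examples concern one objective. They are the ill-behaved central paths of Gilbert et al. [8] and the smooth convex counterexamples of Bolte and Pauwels [9]. In our examples every weighted sum of the objectives is strongly convex, so no failure can come from a scalarized problem having several solutions. We borrow from Bolte et al. [10] the idea of nested polygons whose successive distances have an infinite sum.

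Section 2 fixes the notation. Section 3 presents the algorithm, the examples and the comparison with other penalties. Section 4 concludes.

## 2. Preliminaries

Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)^T$, $u_+=\max\{u,0\}$, and norms are Euclidean. The letters $C,c$ denote positive constants that may change from line to line. We consider

$$\min\ F(x)=(f_1(x),\dots,f_q(x))\quad\text{s.t.}\quad g_i(x)\le0,\ i=1,\dots,m,\quad x\in\mathbb R^n. \tag{1}$$

Throughout, all $f_j$ and $g_i$ are convex and $C^1$, each $f_j$ has bounded sublevel sets, and the feasible set $\mathcal X$ is nonempty.

**Definition 1.** A point $x\in\mathcal X$ is *Pareto optimal* if no $x'\in\mathcal X$ has $F(x')\le F(x)$ and $F(x')\ne F(x)$. It is *weakly Pareto optimal* if no $x'\in\mathcal X$ has $F(x')<F(x)$.

**Definition 2.** For a $C^1$ map $L:\mathbb R^n\to\mathbb R^q$, let $-d$ be the shortest vector in the convex hull of the gradients of its components at $x$. The point $x$ is *$\varepsilon$-stationary* if $\|d\|\le\varepsilon$. Given $\beta\in(0,1)$, an *Armijo step* is a move to $x+\alpha d$, with $\alpha>0$, such that

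$$L(x+\alpha d)\le L(x)-\beta\alpha\|d\|^2\mathbf 1 .$$

The vector $d$ is the steepest descent direction of [1], and the backtracking rule of [1] produces Armijo steps.

**Definition 3.** A *kernel* is a convex $C^1$ function $\varphi:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$ and whose growth exponent $E(u)=u\varphi'(u)/\varphi(u)$, $u>0$, is bounded near $0$ and satisfies $E_0:=\inf E>1$. It is *moderate* if $E$ is bounded, and *rapid* if $E(u)\to\infty$ as $u\to\infty$.

The powers $u_+^p$ with $p>1$ are moderate. The kernel $\frac12(e^{u_+}-1)^2$ of [6, (10)] is rapid. So is $e^{u_+}-1-u_+$, the kernel that corresponds to the gradient formula [6, (11)].

For $u>0$ and $\gamma>1$ we have

$$\varphi(\gamma u)/\varphi(u)=\exp\int_u^{\gamma u}E(v)\,\frac{dv}{v}. \tag{2}$$

Define $t(\rho)>0$ by $\varphi(\rho\,t(\rho))=\rho$. By (2),

$$\gamma^{1-1/E_0}\le t(\rho)/t(\gamma\rho)\le\gamma . \tag{3}$$

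Thus $t(\rho)$ decreases from $\infty$ to $0$, while $\rho\,t(\rho)\to\infty$. The augmented Lagrangian is

$$L=F+P\mathbf 1,\qquad P(x)=\sum_{i=1}^m\frac{\mu_i}{\rho}\,\varphi(\rho g_i(x)).$$

**Lemma 4.** *Fix $\mu_0>0$. There are $\varepsilon^*,C>0$ and a compact set $Z$ with the following property. If $\rho>0$, all $\mu_i\ge\mu_0$, and $x$ is $\varepsilon$-stationary for $L$ with $\varepsilon\le\varepsilon^*$, then $x\in Z$, $P(x)\le C$ and $g_i(x)\le Ct(\rho)$. Moreover, for some $\lambda$ in the unit simplex,*

$$\lambda^TF(x)+P(x)\le\lambda^TF(x')+P(x')+\varepsilon\|x-x'\|\quad\text{for all }x'. \tag{4}$$

*Proof.* For some $\lambda$, the convex function $\lambda^TF+P$ has a gradient of norm at most $\varepsilon$ at $x$. This gives (4). Convexity and bounded sublevel sets give $f_j\ge c\|\cdot\|-C$ for all $j$. Take $\varepsilon^*=c/2$ and a fixed feasible $x'$ in (4). This bounds $\|x\|$ and $P(x)$. Hence, with $C\ge1$, we have $\varphi(\rho g_i(x))\le C\varphi(\rho t(\rho))\le\varphi(C\rho t(\rho))$. ∎

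## 3. Main Results

### 3.1. Algorithm

We write $L_k$ and $P_k$ for the functions with parameters $\rho_k$ and $\mu^k$.

> **Algorithm 1.** *Data:* a finite nonempty list $X^0$; $\rho_0>0$; $\gamma>1$; $\tau\in[0,1)$; $\beta\in(0,1)$; $\mu^0=\mu_0\mathbf 1$ with $0<\mu_0\le\mu_{\max}<\infty$; $\sigma^0\in\mathbb R^m$; positive tolerances $\varepsilon_k\to0$. For $k=0,1,\dots$:
>
> 1. From each $x\in X^k$, take finitely many Armijo steps for $L_k$, ending at an $\varepsilon_k$-stationary point, the *child* of $x$.
> 2. Let $X^{k+1}$ be a set of children such that every child $x$ satisfies $L_k(x')\le L_k(x)$ for some $x'\in X^{k+1}$. The nondominated children form such a set.
> 3. Set $\hat\mu_i=\mu_i^k\max_{x\in X^{k+1}}e^{\rho_kg_i(x)_+}$, $\ \mu_i^{k+1}=\min\{\hat\mu_i,\mu_{\max}\}$ and $\sigma^{k+1}=(\hat\mu-\mu^k)/\rho_k$.
> 4. Set $\rho_{k+1}=\rho_k$ if $\|\sigma^{k+1}\|\le\tau\|\sigma^k\|$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

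This is the scheme of Algorithms 4 and 5 of [6], which coincide when their set $\Omega$ is $\mathbb R^n$. We read the line search as in Lemma 7 of [6], the filter as in its Proposition 14, and approximate stationarity with normalized directions.

There is one change: Step 3 has $(g_i)_+$ where [6] has $g_i$, so that multipliers never decrease. Our examples have $g\ge0$ everywhere, and on them the two updates are identical. The change matters only in Section 3.4.

**Definition 5.** A sequence $x^k\in X^k$ is a *lineage* if each $x^{k+1}$ is the child of $x^k$. It is a *chain* if $L_k(x^{k+1})\le L_k(x^k)$ for all $k$. A *level* is a maximal set of iterations with the same $\rho_k$.

Every lineage is a chain, and every point of $X^0$ starts a chain. The size of the list never increases, so from some iteration on the list consists of finitely many lineages.

### 3.2. A Test Problem

Fix a rapid kernel and a positive sequence $\bar\varepsilon_k\to0$. For $x\in\mathbb R^4$, put $w=(x_1,x_2,x_3)$ and $z=x_1+x_4$. With $\mathbf e=(0,0,1)$, the two objectives are

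$$f_\varsigma(x)=\psi(w)+\tfrac12(z-\varsigma)^2\quad(\varsigma=\pm1),\qquad \psi(w)=\tfrac12\|w+\mathbf e\|^2. \tag{5}$$

The constraint will depend on $w$ only and will enforce a sequence of half-spaces one after another. Nearly horizontal ones, called *floors*, steer the minimizer of $\psi$ to prescribed positions. Vertical ones, called *walls*, then push it sideways, which changes $z$.

**Walls.** For every integer $i\ge i_0$, choose a sign $\varsigma_i=\pm1$ and set

$$R_i=8^{-i},\qquad N_i=\lceil 8^i/i\rceil,\qquad a_i=R_i/(16N_i^2).$$

*Block $i$* consists of the integer pairs $(l,j)$ with $0\le l<N_i^2$ and $0\le j<N_i$, in lexicographic order. Dropping the index $i$, we attach to each pair a planar point and a wall:

$$p=\Big(\varsigma\big(-2R+a(l+j^2)\big),\ \frac{Rj}{N}\Big),\qquad A(w)=-2R+a(l+1-j^2)+\frac{j}{8N}\,w_2-\varsigma w_1 .$$

Substitution gives

$$\begin{aligned}A&=a\big(1+l-l'-(j-j')^2\big)&&\text{above the point }(l',j')\text{ of the same block},\\ A&\le-R&&\text{where }|w_1|,|w_2|\le R/2.\end{aligned} \tag{6}$$

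The coordinates of $p$ are at most $2R$ in absolute value. Hence a wall equals $a$ above its own point and is nonpositive above all later points. Enumerate the points and walls of all blocks consecutively as $p_\nu$ and $A_\nu$, $\nu\ge1$.

**Floors.** For $p_\nu$ in block $i$, prescribe the increment $y_{\nu+1}-y_\nu=8R_i\|p_{\nu+1}-p_\nu\|$, or $48R_i^2$ if $p_\nu$ is the last point of the block. The polygon through block $i$ has length at most $3R_iN_i^2$, so the increments of that block sum to $O(i^{-2})$. We may therefore take $y_\nu\uparrow0$, and fix $i_0\ge2$ so large that $y_1>-1/2$. Put $W_\nu=(p_\nu,y_\nu)$, so that $W_\nu\to0$, and define the floor

$$B_\nu(w)=-\frac{\langle\nabla\psi(W_\nu),w-W_\nu\rangle}{1+y_\nu}=y_\nu-w_3-\frac{\langle p_\nu,(w_1,w_2)-p_\nu\rangle}{1+y_\nu}.$$

Its slope in $(w_1,w_2)$ is at most $6R_i<1$. For $\nu'>\nu$ we have $y_{\nu'}-y_\nu\ge8R_i\|p_{\nu'}-p_\nu\|$. Within a block this is the triangle inequality, and across blocks it follows from $\|p_{\nu'}-p_\nu\|\le6R_i$. Therefore

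$$B_\nu(W_{\nu'})\le-(y_{\nu'}-y_\nu)/4,\qquad B_\nu(0)\le y_\nu/4<0. \tag{7}$$

Let $\ell_{2\nu-1}=B_\nu$ and $\ell_{2\nu}=A_\nu$. Both are said to belong to the block of $p_\nu$. All the $\ell_r$ are $2$-Lipschitz. For $s\ge0$, define

$$K_r(s)=\{w:\ell_j(w)\le0\ (j<r),\ \ell_r(w)\le s\},\qquad v_r(s)=\operatorname*{argmin}_{K_r(s)}\psi .$$

Write $K_r=K_r(0)$, $v_r=v_r(0)$ and $b_r=\ell_r(v_{r-1})_+$ for $r\ge2$. By (6) and (7), $v_{2\nu-1}=W_\nu$. By strict convexity, $\ell_r(v_r(s))_+=\min\{s,b_r\}$. We shall often use

$$\tfrac12\|w-v_r(s)\|^2\le\psi(w)-\psi(v_r(s))\qquad(w\in K_r(s)). \tag{8}$$

**Lemma 6.** *The following hold, with $r$ large in (iii) and (iv).*

*(i) $\ell_r(0)<0$ for all $r$, and $v_r(s)\to0$ uniformly in $s$. The origin minimizes $\psi$ on $\bigcap_rK_r$.*

*(ii) The $b_r$ of the walls of block $i$ equal $a_i$ and sum to at least $1/(16i)$. The $b_r$ of all the floors have a finite sum.*

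*(iii) Let $0\le\eta\le1/r$. If $\ell_j(w)\le\eta$ for $j<r$ and $\ell_r(w)\le s+\eta$, then $\operatorname{dist}(w,K_r(s))\le r\eta\|w-\mathbf e\|$.*

*(iv) If $s\le s'$ and $\Delta=\min\{s',b_r\}-\min\{s,b_r\}$, then $\operatorname{dist}(v_r(s'),K_r(s))\le\sqrt2\,\Delta$.*

*Proof.* (i) The first claim is in (6) and (7). The values $\psi(v_r)$ are nondecreasing, and they tend to $\psi(0)$ because $W_\nu\to0$. This gives the last claim. By (8), $\frac12\|v_r(s)\|^2\le\psi(0)-\psi(v_{r-1})\to0$.

(ii) For walls, use (6) and $a_iN_i^3=R_iN_i/16$. For $r=2\nu-1\ge3$, expanding $\psi$ at $v_r$ and using (8) gives

$$(1+y_\nu)\ell_r(v_{r-1})=\psi(v_r)-\psi(v_{r-1})+\tfrac12\|v_r-v_{r-1}\|^2\le2\big(\psi(v_r)-\psi(v_{r-1})\big).$$

These bounds are summable.

(iii) If $\ell_r$ lies in block $i$, then $r\ge N_{i-1}^3\ge1/R_i$. So (6) and (7) give $\ell_j(\mathbf e)\le-1/r$ for $j\le r$. Hence $(1-r\eta)w+r\eta\,\mathbf e\in K_r(s)$.

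(iv) If $\ell_r$ is a floor, then $v_r(s')+\Delta\mathbf e\in K_r(s)$. Suppose that $\ell_r=A_\nu$ lies in block $i$, and put $u=(\varsigma_i,0,1)$. Along $u$, every floor decreases, and every wall of block $i$ decreases at unit rate. The walls of earlier blocks are negative where $|w_1|,|w_2|\le4R_i$. Thus $W_\nu+a_iu\in K_r$, and (8) gives

$$\tfrac12\|v_r(s')-W_\nu\|^2\le\psi(W_\nu+a_iu)-\psi(W_\nu)=O(a_i)=o(R_i^2).$$

So $v_r(s')+\Delta u$ also has $|w_1|,|w_2|\le4R_i$, and it lies in $K_r(s)$. ∎

**The constraint.** Let $\chi$ be the convex $C^\infty$ function with $\chi=0$ on $(-\infty,0]$ and $\chi''(s)=\exp(-\log^2s)$ for $s>0$. Its inverse on $[0,\infty)$ is concave. Since $\chi(s)\ge\exp(-2\log^2s)$ for small $s>0$,

$$\chi^{-1}(u)\le\exp\Big(-\sqrt{\tfrac12\log(1/u)}\Big)\quad\text{for small }u>0. \tag{9}$$

Choose $c_r>0$ successively, with $c_{r+1}\le e^{-r^3}c_r$, and so small that $t(\rho)\le rc_r$ implies

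$$\rho>1,\qquad E\ge e^{3r}\text{ on }[\rho t(\rho)/2,\infty),\qquad \bar\varepsilon_k\le e^{-r}\text{ for all }k\ge\sqrt{\log\rho}. \tag{10}$$

This is possible because the kernel is rapid and a small $t(\rho)$ forces a large $\rho$. The single constraint is

$$g(x)=\sum_{r\ge1}c_r\,\chi(\ell_r(w))\le0. \tag{11}$$

The $\ell_r$ have bounded coefficients, so $g$ is convex and $C^\infty$. We regard $g$ and $P$ as functions of $w$ when convenient. The feasible set is given by $w\in\bigcap_rK_r$. By Lemma 6(i), the Pareto set is the segment

$$S=\{(0,0,0,s):|s|\le1\}.$$

Let $g_{>r}$ be the sum of the terms of (11) with index above $r$. On bounded sets, $g_{>r}$ and $\nabla g_{>r}$ are $O(c_{r+1})$. Since $\ell_j(w)\le2\|w\|$, we also have $g_{>r}\le c_{r+1}/4$ on a fixed neighborhood of $w=0$.

### 3.3. Convergence Analysis

Consider any run of Algorithm 1 on (5), (11) with $\varepsilon_k\le\bar\varepsilon_k$. Constants in this section may depend on the data of the run.

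**Lemma 7.** *Eventually $\mu^k=\mu_{\max}$. Moreover, $\rho_k\to\infty$ and $\max_{x\in X^k}\operatorname{dist}(x,S)\to0$.*

*Proof.* Let $x\in X^{k+1}$. The fourth component of $d$ shows that $|z|\le1+\varepsilon_k$. Applying (4) to points $x'$ with the same $z$ gives

$$\psi(w)+P_k(w)\le\psi(w')+P_k(w')+2\varepsilon_k\|w-w'\|\quad\text{for all }w'. \tag{12}$$

In particular, $\|\nabla\psi(w)+\nabla P_k(w)\|\le2\varepsilon_k$.

Suppose that $\rho_kg(w)\to0$ along a subsequence of such points. Then $\nabla P_k(w)\to0$, so $w\to-\mathbf e$ and $g(-\mathbf e)=0$. This is impossible, because $\ell_1(-\mathbf e)>0$. Hence $\rho_kg\ge c$ on $X^{k+1}$ for large $k$, and the multiplier reaches its cap.

If $\rho_k$ were eventually constant, Step 4 would force $\sigma^k\to0$, whereas $\sigma^{k+1}\ge\mu_0(e^c-1)/\rho_k$. So $\rho_k\to\infty$, and Lemma 4 gives $g(w)\to0$. Now (12) with $w'=0$ and Lemma 6(i) give $w\to0$. ∎

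Fix a lineage and a sufficiently late level. On this level, $P=\mu\varphi(\rho g)/\rho$ with $\mu=\mu_{\max}$ is a fixed function. The lineage crosses the level by Armijo steps $x^{(l+1)}=x^{(l)}+\alpha_ld_l$, from $x^{(0)}=x^{\rm in}$ to $x^{\rm out}$. The point $x^{\rm in}$ is the exit point of the preceding level, so it lies in $Z$. Let $G\ge1$ bound $\|\nabla f_{\pm1}\|$ within distance $2$ of $Z$.

**Lemma 8.** *Let $0<\delta\le1$, $\|\bar x-x^{\rm in}\|\le\delta$, $M\ge4G/\beta$ and $\theta\ge\delta/M$. Assume that*

$$\Pi(x):=\langle\nabla P(x),x-\bar x\rangle\ge M^2P(x)\quad\text{whenever }P(x)>\theta. \tag{13}$$

*Let $\tilde x=x^{(\bar l)}$ be the first iterate with $P\le\theta$, or $x^{\rm out}$ if there is none. Then $\|x^{(l)}-x^{\rm in}\|\le2\delta$ for $l\le\bar l$, and $F(x^{(l)})\le F(\tilde x)+\theta\mathbf 1$ for $l\ge\bar l$. Each step before $\tilde x$ has length at most $\delta/M$, and*

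$$\sum_{l<\bar l}\alpha_l\,\Pi(x^{(l)})\le\delta^2,\qquad\sum_{l<\bar l}\alpha_l\le\delta/M. \tag{14}$$

*Proof.* We use the standard Fejér argument for gradient methods. Let $x=x^{(l)}$ with $l<\bar l$, and assume inductively that $\|x-\bar x\|\le\delta$. Write $\Pi=\Pi(x)$, so that $\Pi\ge M^2P(x)\ge M\delta$. Since $\|d_l+\nabla P(x)\|\le G$,

$$\langle-d_l,x-\bar x\rangle\ge\tfrac34\Pi,\qquad\|d_l\|\ge\frac{3\Pi}{4\delta}\ge\frac{3G}{\beta}.$$

The Armijo inequality, convexity of the objectives and $P\ge0$ give $\beta\alpha_l\|d_l\|^2\le P(x)+G\alpha_l\|d_l\|$. Therefore

$$\alpha_l\|d_l\|^2\le2P(x)/\beta\le\Pi/(2M).$$

It follows that $\alpha_l\|d_l\|\le\delta/M$ and $\|x^{(l+1)}-\bar x\|^2\le\|x-\bar x\|^2-\alpha_l\Pi$. This closes the induction, and summation gives (14). Finally, for $l>\bar l$ we have $F(x^{(l)})\le L(x^{(l)})\le L(\tilde x)\le F(\tilde x)+\theta\mathbf 1$. ∎

To check (13), we use the convexity of $g$. Where $g(x)>0$,

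$$\Pi(x)\ge\mu\varphi'(\rho g(x))\big(g(x)-g(\bar x)\big)=E(\rho g(x))\Big(1-\frac{g(\bar x)}{g(x)}\Big)P(x). \tag{15}$$

A level belongs to *stage $r$*, and to the block of $\ell_r$, if $c_{r+1}<t(\rho)\le c_r$.

**Lemma 9.** *Number the levels by $j$. There are $\Delta_j,\zeta_j\ge0$ such that $\sum_j\zeta_j<\infty$, the $\Delta_j$ of block $i$ sum to at least $1/(32i)$ for large $i$, and, as $j\to\infty$,*

$$f_\varsigma(x^{\rm out})\le f_\varsigma(x^{\rm in})-\big(\tfrac12|z^{\rm in}-\varsigma|-o(1)\big)\Delta_j+\zeta_j. \tag{16}$$

*Here $\varsigma$ is the sign of the block of level $j$. Moreover, $F(x^{(l)})\le F(x^{\rm in})+o(1)\mathbf 1$ uniformly in $l$.*

*Proof.* Consider a level of stage $r$, with $r$ large. Put $t=t(\rho)$ and $s=\chi^{-1}(t/c_r)$. For the preceding level, put $t'=t(\rho/\gamma)$ and $s'=\chi^{-1}(t'/c_r)$. By (3), $t<t'\le\gamma t$, and $t$ decreases geometrically from level to level.

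Call the level *early* if $t\ge e^{-r^2}c_r$, and *late* otherwise. A stage has $O(r^2)$ early levels. We write $\omega_r$ for any quantity that is $O(e^{-cr})$ for some $c>0$, uniformly over the levels concerned.

*Step 1: late levels contribute summable errors.* Here $s=\omega_r$ by (9). Lemma 4 gives $g(x^{\rm in})\le Ct$, so $\ell_h(w^{\rm in})\le Cs$ for all $h\le r$. By Lemma 6(iii), some $\bar w\in K_r$ lies within $\delta=Crs$ of $w^{\rm in}$. By Lemma 7, $\bar w$ is close to $0$, so $g(\bar w)\le c_{r+1}/4$.

Take $\bar x=(\bar w,x_4^{\rm in})$ and $M=4G/\beta$. Fix $u_0>0$ with $E\ge2M^2$ on $[u_0,\infty)$, and let

$$\theta=\delta+\frac\mu\rho\varphi(u_0)+\frac\mu\rho\varphi(\rho c_{r+1}/2).$$

If $P(x)>\theta$, then $\rho g(x)>u_0$ and $g(x)>2g(\bar x)$, so (15) gives (13). By Lemma 8, all iterates of the level satisfy $F\le F(x^{\rm in})+(2G\delta+\theta)\mathbf 1$.

These errors have a finite total, for three reasons. First, by (9), the $\delta$ of stage $r$ sum to at most

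$$Cr\sum_{h\ge0}\exp\big(-\sqrt{(r^2+ch)/2}\,\big)=\omega_r .$$

Second, $1/\rho$ is summable over the levels. Third, convexity, (2) and (10) give

$$\varphi(\rho c_{r+1}/2)/\rho\le(c_{r+1}/t)\,\varphi(\rho t/2)/\rho\le(c_{r+1}/t)\,2^{-e^{3r}},$$

and the ratios $c_{r+1}/t$ sum to $O(1)$ over the stage. We set $\Delta_j=0$ on late levels.

*Step 2: location of the exit points.* In this step, consider any level with $e^{-r^2}c_r\le t\le\gamma c_r$, and again let $s=\chi^{-1}(t/c_r)$. This covers the early levels of stage $r$ and their predecessors. Put $\xi=e^{-r}$, and note that $c_{r+1}/t\le\xi^3$. By (2) and (10),

$$g\le(1-\xi)t\ \Rightarrow\ P\le\xi,\qquad\quad g\ge(1+\xi)t\ \Rightarrow\ P\ge1/\xi. \tag{17}$$

If $P(w)\le C$, then $g(w)\le(1+\xi)t$. Using (9), the decay of the $c_r$ and the concavity of $\chi^{-1}$, we obtain

$$P(w)\le C\ \Rightarrow\ \ell_h(w)\le\omega_r\ \ (h<r)\quad\text{and}\quad\ell_r(w)\le s+\omega_r. \tag{18}$$

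In the other direction, let $w\in K_r(s)$ lie in a fixed bounded set. Then $g(w)\le t+O(c_{r+1})$. Since $g$ is convex and $g(0)=0$,

$$g\big((1-3\xi)w\big)\le(1-2\xi)t. \tag{19}$$

Since $\rho_k\le\rho_0\gamma^k$, we have $k\ge\sqrt{\log\rho_k}$ for large $k$. So (10) gives $\varepsilon_k\le\xi$ on this level. Apply (12) with $w'=(1-3\xi)v_r(s)$. By (17) and (19), $\psi(w^{\rm out})\le\psi(v_r(s))+\omega_r$. By Lemma 4, (18) and Lemma 6(iii), $w^{\rm out}$ is within $\omega_r$ of $K_r(s)$. Hence (8) gives

$$\|w^{\rm out}-v_r(s)\|=\omega_r. \tag{20}$$

*Step 3: size of the displacement on an early level.* Let $\Delta=\min\{s',b_r\}-\min\{s,b_r\}$, and recall that $b_r\to0$. The first early level has $s'\ge\chi^{-1}(1)>b_r$, and the last has $s=\omega_r$. So the $\Delta$ of the stage telescope to $b_r-\omega_r$.

By (20) for the preceding level, $\|w^{\rm in}-v_r(s')\|=\omega_r$. Lemma 6(iv) and (19) therefore provide $\bar x=(\bar w,x_4^{\rm in})$ with

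$$g(\bar x)\le(1-2\xi)t,\qquad\|\bar x-x^{\rm in}\|\le\delta=\sqrt2\,\Delta+\omega_r .$$

Take $M=e^r$ and $\theta=\xi$. If $P(x)>\theta$, then $g(x)>(1-\xi)t$ by (17). Consequently,

$$g(x)-g(\bar x)\ge\xi t,\qquad 1-g(\bar x)/g(x)\ge\xi. \tag{21}$$

Now (15) and (10) give (13), and Lemma 8 yields

$$\|\tilde x-x^{\rm in}\|\le3\Delta+\omega_r,\qquad F(x^{\rm out})\le F(\tilde x)+\xi\mathbf 1. \tag{22}$$

Lemma 8 also gives $F(x^{(l)})\le F(x^{\rm in})+(2G\delta+\xi)\mathbf 1$ for all $l$. Together with Step 1, this proves the last assertion of the lemma.

If $\ell_r$ is a floor, set $\Delta_j=0$. The errors of its early levels sum to at most $3Gb_r+\omega_r$, which is summable by Lemma 6(ii).

*Step 4: direction of the displacement at a wall.* Let $\ell_r$ be a wall, and set $\Delta_j=\Delta$ on its early levels. The required lower bound for block $i$ follows from Lemma 6(ii), since $r\ge8^i$ in that block.

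We first estimate the change in $z$. We have $P(\tilde x)\le C$, either by the definition of $\tilde x$ or by Lemma 4. Hence

$$\ell_r(w^{\rm in})-\ell_r(\tilde w)\ge\Delta-\omega_r .$$

If $\Delta>0$, this follows from (18) and $\ell_r(v_r(s'))=s+\Delta$. If $\Delta=0$, it follows from (22). The coefficient of $w_2$ in a wall lies in $[0,1/8]$, so (22) gives $\varsigma(\tilde w_1-w_1^{\rm in})\ge\Delta/2-\omega_r$. Since $P$ does not depend on $x_4$, (14) gives $|\tilde x_4-x_4^{\rm in}|\le G\delta/M=\omega_r$. Therefore

$$\varsigma(\tilde z-z^{\rm in})\ge\Delta/2-\omega_r. \tag{23}$$

Next we show that the point hardly rises:

$$\tilde w_3-w_3^{\rm in}\le o(1)\Delta+\omega_r. \tag{24}$$

Suppose that a floor $\ell_h$ with $h<r$ is positive at $w^{(l)}$ for some $l<\bar l$. These points tend to $0$ uniformly as $r\to\infty$, and each fixed floor is negative near $0$. So $h\to\infty$, and the slope of $\ell_h$ is $o(1)$. Since $\ell_h(w^{\rm in})\le\omega_r$, we get $w_3^{(l)}-w_3^{\rm in}\le o(1)\delta+\omega_r$. The next step adds at most $\delta/M=\omega_r$.

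After the last such $l$, or from the start if there is none, only $g_{>r}$ contributes to $\partial g/\partial w_3$, because walls do not involve $w_3$. By (15) and (21), $\mu\varphi'(\rho g(x^{(l)}))\le\Pi(x^{(l)})/(\xi t)$. By (14), the remaining rise is thus at most

$$\sum_{l<\bar l}\alpha_l\Big(G+\frac{Cc_{r+1}\Pi(x^{(l)})}{\xi t}\Big)\le\frac{G\delta}{M}+\frac{Cc_{r+1}}{\xi t}=\omega_r .$$

This proves (24). Finally,

$$f_\varsigma(\tilde x)-f_\varsigma(x^{\rm in})=\langle w^{\rm in}+\mathbf e,\tilde w-w^{\rm in}\rangle-(1-\varsigma z^{\rm in})\,\varsigma(\tilde z-z^{\rm in})+O(\delta^2).$$

By Lemma 7, $w^{\rm in}=o(1)$ and $1-\varsigma z^{\rm in}=|z^{\rm in}-\varsigma|+o(1)$. So (22)–(24) give (16) with $\zeta_j=\omega_r$. These errors are summable, since a stage has $O(r^2)$ early levels. ∎

We can now prove the main result.

**Proposition 10 (Collapse and wandering).** *Let $\varphi$ be a rapid kernel and let $\bar\varepsilon_k\to0$ be positive. There are convex $C^\infty$ functions $g^{\rm a},g^{\rm b}:\mathbb R^4\to[0,\infty)$ such that the problem with objectives (5) and either constraint has Pareto set $S$. Every run of Algorithm 1 with $\varepsilon_k\le\bar\varepsilon_k$, whatever its other data, has the following properties.*

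*(a) With the constraint $g^{\rm a}\le0$, $\ \max_{x\in X^k}\|x-(0,0,0,1)\|\to0$.*

*(b) With the constraint $g^{\rm b}\le0$, the set of cluster points of every lineage is $S$. For each endpoint of $S$, the whole list converges to that endpoint along a subsequence.*

*Proof.* Define $g^{\rm a}$ by (11) with all $\varsigma_i=1$. For $g^{\rm b}$, split the blocks into consecutive finite groups, the $h$th of which has $\sum1/i\ge h$, and give that group the sign $(-1)^h$.

Fix a lineage. By Lemma 9, each of its points $x$ produced during a level satisfies $F(x)\le F(x^{\rm in})+o(1)\mathbf 1$. Both $x$ and $x^{\rm in}$ approach the compact set $S$, and distinct points of $S$ have incomparable values. Hence

$$\|x-x^{\rm in}\|\to0. \tag{25}$$

Consider consecutive levels $j_1,\dots,j_2$ with a common sign $\varsigma$, and put $V=f_\varsigma-\frac12$. At their entry and exit points, $V=\frac12(z-\varsigma)^2+o(1)$ as $j_1\to\infty$. Fix $\eta>0$. For large $j_1$, (16) shows that

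$$V(x^{\rm in})\ge\eta^2\ \Rightarrow\ V(x^{\rm out})\le V(x^{\rm in})-\eta\Delta_j/4+\zeta_j .$$

Since $V$ is bounded, it is below $\eta^2$ at some entry point as soon as $\sum_{j=j_1}^{j_2}\Delta_j>C/\eta$. Take the last such level. On it, $V$ increases by at most $o(1)$, and afterwards by at most $\sum_{j\ge j_1}\zeta_j=o(1)$. As $\eta$ is arbitrary, the exit point of level $j_2$ tends to $(0,0,0,\varsigma)$ whenever $j_1\to\infty$ and $\sum_{j=j_1}^{j_2}\Delta_j\to\infty$.

For $g^{\rm a}$ the sign is constant and $\sum_j\Delta_j=\infty$. So all exit points converge to $(0,0,0,1)$, and by (25) the lineage does too.

For $g^{\rm b}$, the exit points at the ends of the groups approach the two endpoints alternately, at iterations that do not depend on the lineage. By (25), $\|x^{k+1}-x^k\|\to0$, so the cluster set of this bounded sequence is connected. It lies in $S$ and contains both endpoints, so it equals $S$.

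The assertions about the list follow because it eventually consists of finitely many lineages. ∎

Part (a) applies even when $X^0$ is an arbitrarily fine grid of exact Pareto points and $\rho_0$ is arbitrarily large. The best value of $f_{-1}$ in the list tends to $5/2$, while its constrained minimum is $1/2$.

### 3.4. Comparison with Other Penalty Functions

We now show that moderate kernels exclude these phenomena. The tool is an estimate in the spirit of the length bounds for self-contracted curves [11, 12]. Its proof alternates between reducing a volume and removing a thin direction, a device that we take from nested convex body chasing [13].

**Lemma 11.** *For every $q$ and $\eta>0$ there is $K_\eta$ with the following property. Let $\pi_0,\dots,\pi_N\in\mathbb R^q$, $\|\lambda_i\|\le1$ and $h_i,D\ge0$ satisfy*

$$\langle\lambda_i,\pi_k-\pi_i\rangle\ge h_i\quad(k>i),\qquad\langle\lambda_i,\pi_k-\pi_i\rangle\ge h_i-D\quad(k\le i). \tag{26}$$

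*Then $\sum_ih_i\le\eta\sum_i\|\pi_{i+1}-\pi_i\|+K_\eta D$.*

*Proof.* A *system* of dimension $d$ consists of a compact convex set $B\subset\mathbb R^d$ of diameter at most $2$, affine functions $\phi_0,\dots,\phi_N$, points $\lambda_i\in B$, and numbers $h_i,t_i,D\ge0$. We require that $\phi_{i+1}-\phi_i$ be $t_i$-Lipschitz and at most $t_i$ in absolute value on $B$. We also require (26), with $\phi_k(\lambda_i)-\phi_i(\lambda_i)$ on the left.

Put $H=\sum h_i$, $T(i,k)=t_i+\dots+t_{k-1}$ and $T=T(0,N)$. Call $\eta>0$ *admissible* for a class of systems if $H\le\eta T+KD$ holds throughout the class for some $K\ge0$. We prove by induction on $d$ that every $\eta$ is admissible for all systems of dimension $d$. The lemma is the case $\phi_i=\langle\cdot,\pi_i\rangle$ on the unit ball.

For $0\le i\le N+1$, let $\Phi_i=\min\{\phi_i,\dots,\phi_N,\ D+\min_k\phi_k\}$. These functions are concave and nondecreasing in $i$, and

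$$\Phi_{N+1}-\Phi_0=D,\qquad\Phi_{i+1}(\lambda_i)\ge\phi_i(\lambda_i)+h_i .$$

If $d=0$, then $h_i\le\Phi_{i+1}-\Phi_i$, so $H\le D$. Now let $d\ge1$.

*Small volumes.* Let $\eta$ be admissible in dimension $d-1$, with constant $K$. If $\operatorname{vol}B$ is small enough, then $B$ lies within a prescribed distance $\delta$ of a hyperplane, by John's ellipsoid theorem. Project $B$ and the $\lambda_i$ onto this hyperplane, and replace $\phi_i$ by the restriction of $\phi_i+\delta T(0,i)$. The projection changes the values of $\phi_k-\phi_i$, $i<k$, by at most $\delta T(i,k)$. We therefore obtain a system of dimension $d-1$ with the same $h_i$, with $(1+2\delta)t_i$ in place of $t_i$, and with $D+2\delta T$ in place of $D$. Thus

$$H\le\eta(1+2\delta)T+K(D+2\delta T).$$

So $2\eta$ is admissible for the systems of dimension $d$ with sufficiently small volume.

*Doubling the volume.* Suppose that $\eta$ is admissible, with constant $K$, when $\operatorname{vol}B\le V/2$. We show that every $\eta'>\eta$ is admissible when $\operatorname{vol}B\le V$. Finitely many doublings then complete the induction.

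Split $\{0,\dots,N\}$ into intervals, working from the right. If $b$ is the largest unassigned index, put

$$B_i=\{\lambda\in B:\phi_b(\lambda)-\Phi_{b+1}(\lambda)\le T(i,b)\}\qquad(i\le b).$$

These sets are compact and convex, and they grow as $i$ decreases. Also $\lambda_i\in B_i$, since $\Phi_{b+1}(\lambda_i)\ge\phi_i(\lambda_i)$. Let $a$ be the largest $i\le b$ with $\operatorname{vol}B_i>V/2$. If there is none, let $a=0$ and call the interval exceptional. The new interval is $J=\{a,\dots,b\}$. Set

$$T_J=T(a,b),\qquad D_J=\max_{i\in J}\max_B(\Phi_{b+1}-\phi_i).$$

Then $h_a\le D_J\le D$. If $a<b$, the indices $a+1,\dots,b$ form a system on $B_{a+1}$ with $D_J$ in place of $D$, and $\operatorname{vol}B_{a+1}\le V/2$. Hence

$$\sum_{i\in J}h_i\le\eta T_J+(K+1)D_J. \tag{27}$$

Let $J$ be nonexceptional, let $(i,\lambda)$ attain $D_J$, and let $0<\theta\le1/2$. On $B_a$ we have $\Phi_{b+1}-\phi_i\ge-2T_J$. By concavity, on the set $(1-\theta)\lambda+\theta B_a\subset B$,

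$$\Phi_{b+1}-\Phi_a\ge\Phi_{b+1}-\phi_i\ge D_J/2-2\theta T_J .$$

This set has volume at least $\theta^dV/2$, and $\Phi_{b+1}-\Phi_a\ge0$ everywhere. Therefore

$$D_J\le4\theta T_J+\frac{4}{\theta^dV}\int_B(\Phi_{b+1}-\Phi_a).$$

The integrals telescope to at most $VD$, and at most one interval is exceptional. So $\sum_JD_J\le4\theta T+(4\theta^{-d}+1)D$. Summing (27) with $\theta$ small shows that $\eta'$ is admissible. ∎

**Proposition 12 (Convergence and preservation of the front).** *Apply Algorithm 1 to problem (1) under the assumptions of Section 2, with $\sum_k\varepsilon_k<\infty$. Suppose that the kernel is moderate, or that some point satisfies all constraints strictly.*

*(a) Along every chain, $F(x^k)$ converges, and all cluster points are weakly Pareto optimal. If every $f_j$ is strictly convex, then $x^k$ converges to a Pareto optimal point.*

*(b) For every $\eta_0>0$ there is $\kappa>0$, depending only on $\eta_0$, the problem, $\varphi$, $\gamma$, $\mu_0$ and $\mu_{\max}$, with the following property. If $\rho_0^{-1}+\sum_k\varepsilon_k\le\kappa$, then for every feasible $x^0\in X^0$ and every $k$, some $x\in X^k$ satisfies $F(x)\le F(x^0)+\eta_0\mathbf 1$.*

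*Proof.* We may assume that all $\varepsilon_k\le\varepsilon^*$, by discarding finitely many iterations in (a) and taking $\kappa\le\varepsilon^*$ in (b). Fix a chain, and write $u_k=x^{k+1}$ and $Y_k=L_k(u_k)$. Both sequences are bounded by Lemma 4.

There is $A_0\ge1$ such that

$$\varphi(\gamma\rho_kg_i(u_k))\le A_0\,\varphi(\rho_kg_i(u_k))\quad\text{for all }i,k. \tag{28}$$

For a moderate kernel, this follows from (2). If instead $g_i(x')\le-c$ for all $i$, then stationarity and convexity give

$$c\mu_0\sum_i\varphi'(\rho_kg_i(u_k))\le\langle\nabla P_k(u_k),u_k-x'\rangle\le C.$$

Since $E_0>1$, we have $\varphi'(u)\to\infty$, so $\rho_kg_i(u_k)$ is bounded above. As $E$ is bounded on bounded intervals, (28) again follows from (2).

By the chain inequality,

$$Y_{k+1}\le Y_k+\delta_k\mathbf 1,\qquad0\le\delta_k:=(P_{k+1}-P_k)(u_k)\le(Q_k-1)P_k(u_k).$$

Here $Q_k\ge1$ is $\prod_i\mu_i^{k+1}/\mu_i^k$, multiplied by $A_0$ if $\rho_{k+1}>\rho_k$. Over any level,

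$$\sum(Q_k-1)\le\prod Q_k\le A:=A_0(\mu_{\max}/\mu_0)^m.$$

Restrict attention to the iterations $k\le\bar k$. In level $j$, let $k_j$ maximize $P_k(u_k)$, let $H_j$ be this maximum, and put $H=\sum_jH_j$. Then $\sum_{k\le\bar k}\delta_k\le AH$. Each coordinate of $Y_k$ is bounded and has total increase at most $AH$. So the polygon through the $Y_k$ has length at most $C(1+H)$. With $\vartheta=\gamma^{1-E_0}<1$, the same bound holds for the polygon through the points

$$\pi_j=F(u_{k_j})+\vartheta H_j\mathbf 1=Y_{k_j}-(1-\vartheta)H_j\mathbf 1 .$$

Let $\lambda_j$ be the weight in (4) at $u_{k_j}$, and put $h_j=(1-\vartheta)H_j-C\varepsilon_{k_j}$. For $j'>j$, (2) and the monotonicity of the multipliers give $P_{k_j}\le\vartheta P_{k_{j'}}$. So (4) with $x'=u_{k_{j'}}$ yields

$$\langle\lambda_j,\pi_{j'}-\pi_j\rangle\ge h_j .$$

For arbitrary $j'$, take for $x'$ the projection of $u_{k_{j'}}$ onto $\mathcal X$. This yields

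$$\langle\lambda_j,\pi_{j'}-\pi_j\rangle\ge h_j-D,\qquad D=C\sup_k\operatorname{dist}(u_k,\mathcal X).$$

Lemma 11, applied to the indices with $h_j\ge0$, gives

$$(1-\vartheta)H-C\sum_k\varepsilon_k\le C\eta(1+H)+K_\eta D.$$

Hence, for all sufficiently small $\eta$ and uniformly in $\bar k$,

$$H\le C\Big(\eta+K_\eta D+\sum_k\varepsilon_k\Big). \tag{29}$$

(a) By (29), the sequence $Y_k$ has finite length and converges. If $\rho_k\to\infty$, then $P_k(u_k)\to0$ by (29), and $g_i(u_k)_+\to0$ by Lemma 4. If $\rho_k$ is bounded, then $\sigma^k\to0$, which gives the same two limits. So $F(u_k)$ converges, and the cluster points are feasible.

By (4), each cluster point minimizes some convex combination of the objectives on $\mathcal X$, so it is weakly Pareto optimal. Under strict convexity, a midpoint argument shows that such a point is Pareto optimal and is the only feasible point with its value. The bounded sequence therefore converges.

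(b) Since $u_k\in Z$ and $g_i(u_k)\le Ct(\rho_0)$, compactness shows that $D\to0$ as $\rho_0\to\infty$, uniformly over all runs. Choose first $\eta$ and then $\kappa$ so that (29) gives $AH\le\eta_0$. Along a chain that starts at a feasible $x^0$,

$$F(u_k)\le Y_k\le Y_0+\eta_0\mathbf 1\le L_0(x^0)+\eta_0\mathbf 1=F(x^0)+\eta_0\mathbf 1 .\qquad∎$$

This proof uses only descent and approximate stationarity. It therefore applies to any inner solver with these two properties.

**Corollary 13.** *Let $\varphi$ be a kernel for which $E(u)$ has a finite or infinite limit as $u\to\infty$, and let the tolerances be summable. Each conclusion of Proposition 12 holds for all problems of Section 2 if and only if this limit is finite.*

*Proof.* If the limit is finite, the kernel is moderate. If it is infinite, Proposition 10(b) contradicts conclusion (a), and Proposition 10(a) with $x^0=(0,0,0,-1)$ contradicts conclusion (b). ∎

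## 4. Conclusion

Under the assumptions of [6], stationarity of cluster points cannot be strengthened to convergence or to coverage of the front, even for two strongly convex quadratic objectives. The cause is the growth of the penalty. On the same two problems, with summable tolerances, the quadratic kernel makes every lineage converge.

The examples are asymptotic and use a nonanalytic constraint without a Slater point, so they make no claim about the test problems of [6]. Our positive result does not cover multipliers that can decrease. We also leave open whether collapse can occur with fewer than four variables, and what happens when the growth exponent is unbounded without tending to infinity.

## References

[1] J. Fliege and B. F. Svaiter, "Steepest descent methods for multicriteria optimization," *Mathematical Methods of Operations Research*, vol. 51, pp. 479–494, 2000.

[2] L. M. Graña Drummond and A. N. Iusem, "A projected gradient method for vector optimization problems," *Computational Optimization and Applications*, vol. 28, pp. 5–29, 2004.

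[3] E. H. Fukuda, L. M. Graña Drummond, and F. M. P. Raupp, "An external penalty-type method for multicriteria," *TOP*, vol. 24, pp. 493–513, 2016.

[4] G. Cocchi and M. Lapucci, "An augmented Lagrangian algorithm for multi-objective optimization," *Computational Optimization and Applications*, vol. 77, pp. 29–56, 2020.

[5] G. Cocchi, M. Lapucci, and P. Mansueto, "Pareto front approximation through a multi-objective augmented Lagrangian method," *EURO Journal on Computational Optimization*, vol. 9, article 100008, 2021.

[6] A. Tougma and K. Some, "Inexact exponential penalty function with the augmented Lagrangian for multiobjective optimization algorithms," *Journal of Applied Mathematics*, vol. 2024, 2024.

[7] N. Echebest, M. D. Sánchez, and M. L. Schuverdt, "Convergence results of an augmented Lagrangian method using the exponential penalty function," *Journal of Optimization Theory and Applications*, vol. 168, pp. 92–108, 2016.

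[8] J. C. Gilbert, C. C. Gonzaga, and E. Karas, "Examples of ill-behaved central paths in convex optimization," *Mathematical Programming*, vol. 103, pp. 63–94, 2005.

[9] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

[10] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity," *Transactions of the American Mathematical Society*, vol. 362, pp. 3319–3363, 2010.

[11] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, pp. 211–227, 1991.

[12] A. Daniilidis, R. Deville, and E. Durand-Cartagena, "Metric and geometric relaxations of self-contracted curves," arXiv:1802.09637, 2018.

[13] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee, "A nearly-linear bound for chasing nested convex bodies," in *Proceedings of the 30th ACM–SIAM Symposium on Discrete Algorithms*, 2019.
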